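# Markups in a stochastic electricity EPEC: equilibria on congested meshes and the transmission cost of competition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stochastic equilibrium problem with equilibrium constraints of Henrion and Römisch, in which generators bid linear cost coefficients and are dispatched over a lossless transport network. We assume capped bids, ample generation capacity, and mean flows that use at most half of the line capacities. Demand fluctuations are moderate, independent given a common factor, and have regular densities.

On every network, the average markup in every mixed equilibrium is bounded from both sides in terms of the fluctuations that the network cannot route. On two-dimensional meshes whose size and line capacity exceed a fixed threshold, pure equilibria exist and there are no other equilibria. The capacity threshold does not grow with the market, so congested equilibria are covered. For large, locally balanced markets on a square lattice, the least average markup attainable with $\kappa$ units of capacity times length per node is $\exp(-\Theta(\kappa^{4/3}))$. Among acyclic networks it is $\exp(-\Theta(\kappa^{2/3}))$.

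**Keywords:** Electricity markets, stochastic EPEC, existence of equilibria, market power, congestion, network design, random demand.

## 1 Introduction

In [10], R. Henrion and W. Römisch studied a game between $N$ generators at the nodes of a network. When only the linear cost coefficients $\alpha_i$ are bid, the game reads

$$\max_{\alpha_i}\ \mathbb E\big[(\alpha_i-\gamma_i)\,q_i(\alpha,d)+\delta_i\,q_i(\alpha,d)^2\big]\qquad(i=1,\dots,N).\tag{SEPEC}$$

Generator $i$ has true cost $\gamma_iq_i+\delta_iq_i^2$, and $q(\alpha,d)$ is the dispatch chosen by an independent system operator (ISO) once the random demand $d$ is known. For finitely many scenarios, [10] describes the M-stationary points at which no line and no generator is at a limit. Existence of solutions is left open there.

Excluding congestion removes the line capacities from the equilibrium conditions. One then cannot ask how much transmission a competitive market needs. This paper allows congestion and proves three results under the assumptions (A1)–(A4) of Section 2, which were summarized in the abstract.

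First, on any network, the average equilibrium markup $\alpha_i-\gamma_i$ is controlled from both sides by a routing problem without strategic behavior (Theorem 2.1). Second, (SEPEC) has solutions on all sufficiently large two-dimensional meshes whose line capacity exceeds a constant independent of $N$. These solutions are exactly the stationary points with markups below an explicit bound (Theorem 2.2). Third, for locally balanced markets on a square lattice, we determine the order of the investment that brings the average markup down to a small level $\varepsilon$ (Theorem 2.3). If $N$ exceeds a constant multiple of $\varepsilon^{-2}$, the necessary and sufficient amount of capacity times length per node has order

$$(\log 1/\varepsilon)^{3/4}\ \text{ for general networks},\qquad(\log 1/\varepsilon)^{3/2}\ \text{ for acyclic networks}.$$

The competitive effect of transmission capacity was analyzed for two Cournot markets in [2]. With congestion, pure equilibria may fail to exist even on very small networks [2, 12, 18], and the analysis of stationarity was continued in [9]. Existence and bounds on market power for general networks are obtained in [16, 21] for different, deterministic games. In [16] the ISO moves simultaneously with the generators, and in [21] the line limits constrain the bids. For supply function bidding under random demand, [20] gives optimality conditions on networks, and [11] finds equilibria on symmetric radial networks. The idea that markups reflect the expected degree of market integration appears in [11], and Lemma 3.3 is a version of it. Balancing random injections on grids without strategic players is studied in [13].

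Two imported ideas are important. Nodal prices solve a total variation problem, whose level sets are ground states of a random field Ising model (compare [3]). Their sensitivity can be estimated by Stein's integration by parts [17]. The exponent $3/4$ comes from the matching theorem of Leighton and Shor [14, 19], which we use in the lattice form of Ding and Wirth [4]. Our contribution is to control the bids, which can themselves create congestion, to prove their global optimality, and to obtain bounds over all networks, and all acyclic networks, of a given cost.

## 2 A model for competition on a congested network

The network is an oriented graph, not necessarily connected, with node set $V$, $|V|=N$, incidence matrix $B$ and line capacities $\hat y$. For each realization of $d$, the ISO solves

$$\min_{q,y}\Big\{\sum_i(\alpha_iq_i+\delta_iq_i^2)\ \Big|\ q+By\ge d,\ 0\le q\le\hat q,\ -\hat y\le y\le\hat y\Big\}.\tag{1}$$

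Generator $i$ is paid the price $\alpha_i+2\delta_iq_i$. This exceeds its marginal cost by the *markup* $m_i:=\alpha_i-\gamma_i$, which it chooses in $[0,\hat m_i]$. We denote its objective in (SEPEC) by $\Pi_i$.

A *solution* is a Nash equilibrium in pure strategies. A *mixed equilibrium* is represented by random markups that are independent of each other and of all other data. Mixed equilibria exist by Glicksberg's theorem [6], since $q$ is continuous in $\alpha$. The average markup is

$$\bar m:=\frac1N\sum_i\mathbb E\,m_i .$$

We write $x(A)=\sum_{i\in A}x_i$ and put

$$Z:=\{By\mid-\hat y\le y\le\hat y\},\qquad J(v):=\sum_{e=\{i,j\}}\hat y_e|v_i-v_j|,\qquad\operatorname{cut}(A):=J(\mathbf 1_A).$$

Thus $Z$ is the set of feasible net imports and $J$ is its support function. By Gale's theorem [5], $z\in Z$ if and only if $z(V)=0$ and $|z(A)|\le\operatorname{cut}(A)$ for all $A\subseteq V$.

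Demands may be correlated through a random factor $W$, such as the weather. Let $\bar d:=\mathbb E[d\mid W]$, $\xi:=d-\bar d$ and $b_i:=1/(2\delta_i)$. With demand $\bar d$, truthful bids and no line limits, the price, outputs and net imports are

$$p^0:=\frac{\bar d(V)+\sum_ib_i\gamma_i}{b(V)},\qquad q_i^0:=b_i(p^0-\gamma_i),\qquad z^0:=\bar d-q^0 .$$

Our assumptions involve a single constant $\eta\in(0,1/4]$.

* **(A1)** $b_i,\hat m_i\in[\eta,1/\eta]$, $\gamma_i\ge0$ and $\hat q_i\ge3\eta^{-2}$ for all $i$.
* **(A2)** For some $\sigma>0$, almost surely $|\xi_i|\le b_i\sigma$ and $\sigma+\eta\le p^0-\gamma_i\le1/\eta$ for all $i$.
* **(A3)** Given $W$, the $\xi_i$ are independent. Their conditional densities $f_i$ are unimodal and absolutely continuous on $\mathbb R$, with $\int(f_i')^2/f_i\le1/\eta$.
* **(A4)** $z^0\in\frac12Z$ almost surely.

The market is *locally balanced* if $z^0=0$. In that case (A4) holds for every network. An example with $\eta=1/10$ has identical generators with $b_i=1$ and demands $d_i=W+\xi_i$, where $2\le W\le3$ and $\xi_i$ has density $\cos^2(\pi x/2)$ on $[-1,1]$.

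Throughout, $c$ and $C$ are positive constants that depend only on $\eta$ and may change from line to line. The quantity

$$R(t):=\frac1N\,\mathbb E\operatorname{dist}^2(\xi,tZ)$$

measures, in the Euclidean distance, the fluctuations that cannot be routed when all capacities are multiplied by $t$.

**Theorem 2.1** *There is $\theta=\theta(\eta)>0$ such that, under (A1)–(A4), every mixed equilibrium on every network satisfies*

$$c\,R(2)\le\bar m\le C\,R(\theta)^{1/2}.$$

For the other two results let $V=\{1,\dots,n\}^2$, so that $N=n^2$. A line may join any two nodes, and its length $|e|$ is their $\ell^1$-distance. The *cost* of a network is $N^{-1}\sum_e\hat y_e|e|$. For $A\subseteq\Lambda\subseteq\mathbb Z^2$, let $\partial_\Lambda A$ be the set of lattice edges between $A$ and $\Lambda\setminus A$, and put $\partial A:=\partial_{\mathbb Z^2}A$.

A network is a *$K$-mesh* if its lines have length at most $1/\eta$, the capacities at each node sum to at most $K/\eta$, and $\operatorname{cut}(A)\ge K|\partial_VA|$ for all $A$. The square grid with all capacities equal to $K$ is a $K$-mesh of cost at most $2K$.

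**Theorem 2.2** *There is $K_0=K_0(\eta)$ such that the following holds under (A1)–(A4) on every $K$-mesh with $K,n\ge K_0$.*

*(a) (SEPEC) has a solution, and every mixed equilibrium is pure.*

*(b) The solutions are exactly the vectors $m\in[0,\eta)^N$ satisfying*

$$m_i=\mathbb E\Big[(m_i+2\delta_iq_i)\,\frac{\partial q_i}{\partial d_i}\Big]\qquad(i\in V).\tag{2}$$

*(c) Every solution satisfies $\max_im_i\le C\big(e^{-cK^{4/3}}+N^{-1}\big)$.*

For two nodes without congestion, (2) reduces to the relations $m_1=2\delta_2\mathbb Eq_1$ and $m_2=2\delta_1\mathbb Eq_2$ found in [10].

**Theorem 2.3** *Let a market on $V=\{1,\dots,n\}^2$ be locally balanced and satisfy (A1)–(A3), and let $\kappa\ge1$. The following bounds hold for all mixed equilibria.*

*(a) On every network of cost at most $\kappa$,*
$$\bar m\ge c\big(e^{-C\kappa^{4/3}}+N^{-1}\big).$$
*On the square grid with capacities $\kappa/2$, one has $\bar m\le C\big(e^{-c\kappa^{4/3}}+N^{-1}\big)$.*

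*(b) On every acyclic network of cost at most $\kappa$,*
$$\bar m\ge c\big(e^{-C\kappa^{2/3}}+N^{-1}\big).$$
*On some such network, $\bar m\le C\big(e^{-c\kappa^{2/3}}+N^{-1/2}\big)$.*

As in [10], flows are not subject to Kirchhoff's voltage law. We do not claim that solutions are unique, and we do not compute the constants.

## 3 On the relation between markups and unroutable demand

In this section the network is arbitrary and (A1)–(A4) hold.

**Lemma 3.1** *For all admissible markups there are a solution $(q,y)$ of (1) and nodal prices $p$ with the following properties, where $z:=By$ and $u_i:=p_i-p^0$.*

*(a) $z=d-q$ and $q_i=b_i(p_i-\alpha_i)_+$. A line whose endpoints have different prices runs at full capacity towards the higher price.*

*(b) $-\sigma\le u_i\le\sigma+1/\eta$. In particular, $p_i-\gamma_i\ge\eta$.*

*(c) $p_i$ is nondecreasing in $d_i$.*

**Proof.** Consider (1) with $q+By=d$ and without the bounds $\hat q$. This problem is feasible, with $q=q^0+\xi$ and $By=z^0$. Let $p$ be its multiplier of least norm. Then (a) is the KKT system, and (c) holds because $p$ is a subgradient of the optimal value, which is convex in $d$. Moreover,

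$$\xi=(z-z^0)+(q-q^0).\tag{3}$$

Suppose $A=\{u>\sigma+1/\eta\}$ is nonempty. By (a), $z(A)=\operatorname{cut}(A)\ge z^0(A)$, and $q_i-q_i^0>b_i\sigma$ on $A$. Summing (3) over $A$ contradicts (A2). Similarly, on $A=\{u<-\sigma\}$ one has $z(A)\le z^0(A)$ and

$$q_i-q_i^0=\max\{b_i(u_i-m_i),-q_i^0\}<-b_i\sigma,$$

so this set is empty too. This proves (b). It follows that $p\ge0$ and $q\le\hat q$, so $(q,y)$ solves (1). ∎

The optimal $q$ is unique by strict convexity. By (a) and (b),

$$q_i-q_i^0=b_i(u_i-\tilde m_i),\qquad\tilde m_i:=\min\{m_i,p_i-\gamma_i\}\in[0,m_i].\tag{4}$$

In particular, $q_i>0$ whenever $m_i<\eta$.

Let $\varphi_i:=-f_i'(\xi_i)/f_i(\xi_i)$. By (A3), these variables are conditionally centered and orthogonal, and $\mathbb E\varphi_i^2\le1/\eta$. In the next two lemmas $m_i$ is deterministic, while the competitors may use mixed strategies.

**Lemma 3.2** *The derivative $\rho_i:=\partial q_i/\partial d_i\in[0,1]$ exists almost surely, and*

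$$\Pi_i'(m_i)=\mathbb E[(q_i+b_im_i)\rho_i]-b_im_i\,\mathbb P(q_i>0).\tag{5}$$

*Furthermore,*

$$\mathbb E\rho_i\le b_i\,\mathbb E[\varphi_iu_i],\qquad(\mathbb E\rho_i)^2\le C\,\mathbb E[\xi_iu_i],\tag{6}$$

*and $\mathbb E[\xi_iu_i]\le C\,\mathbb E\rho_i$ if $m_i<\eta$.*

**Proof.** Condition on $W$ and on the demands and bids at the other nodes. In the problem used in the preceding proof, let $\psi(x)$ be the least bid cost of the other generators when node $i$ exports $x$. This function is closed, proper and strictly convex on its domain. Put

$$X(a):=\arg\min_x\{ax+\delta_ix^2+\psi(x)\},\qquad P(a):=a+2\delta_iX(a).$$

Since $X$ is a rescaled proximal mapping, $P$ is nondecreasing and 1-Lipschitz. It is strictly increasing because $P(a)\in-\partial\psi(X(a))$ and $\psi$ is strictly convex. Substituting $x=q_i-d_i$ gives

$$q_i=b_i\big(P(a)-\alpha_i\big)_+,\qquad a=\alpha_i+d_i/b_i.\tag{7}$$

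As $d_i$ has a conditional density, almost surely $P'(a)$ exists and $P(a)\ne\alpha_i$. Hence $\rho_i=P'(a)\mathbf 1_{\{q_i>0\}}$ and $\partial q_i/\partial m_i=b_i(\rho_i-\mathbf 1_{\{q_i>0\}})$. Dominated convergence yields (5).

For a bounded nondecreasing function $h$ of $\xi_i$, integration by parts gives, conditionally,

$$\mathbb E[\varphi_ih]=\int f_i\,dh,\qquad\mathbb E[\xi_ih]=\int\tau_i\,dh,\qquad\tau_i(x):=\int_x^\infty tf_i(t)\,dt.$$

Here $0\le\tau_i\le Cf_i$. To the right of the mode, the upper bound follows from monotonicity of $f_i$ and boundedness of its support. To the left, use $\tau_i(x)=-\int_{-\infty}^xtf_i(t)\,dt$.

By (4) and Lemma 3.1(c), $b_iu_i-q_i$ is nondecreasing in $\xi_i$. Therefore

$$\mathbb E\rho_i=\mathbb E[\varphi_iq_i]\le b_i\mathbb E[\varphi_iu_i],\qquad\mathbb E[\xi_iq_i]\le b_i\mathbb E[\xi_iu_i].$$

Since $q_i$ is nondecreasing and 1-Lipschitz in $\xi_i$, its conditional variance is at most its conditional covariance with $\xi_i$. The Cauchy–Schwarz inequality thus gives $(\mathbb E[\varphi_iq_i])^2\le\eta^{-1}\mathbb E[\xi_iq_i]$, which completes (6).

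If $m_i<\eta$, then $b_iu_i-q_i$ does not depend on $\xi_i$. Hence $b_i\mathbb E[\xi_iu_i]=\mathbb E[\xi_iq_i]\le C\,\mathbb E\rho_i$. ∎

For $m_i<\eta$, formula (5) becomes

$$\Pi_i'(m_i)=b_i\big(\mathbb E[(p_i-\gamma_i)\rho_i]-m_i\big).\tag{8}$$

Thus (2) says that these derivatives vanish.

**Lemma 3.3** *If $m_i$ is a best reply, or if $m_i<\eta$ and $\Pi_i'(m_i)=0$, then*

$$\eta\,\mathbb E\rho_i\le m_i\le C\,\mathbb E\rho_i .$$

**Proof.** The second case is immediate from (8), so let $m_i$ be a best reply. The lower bound is trivial if $m_i\ge\eta$. Otherwise it follows from $\Pi_i'(m_i)\le0$ and (8).

Truthful bidding earns at least $c$ by Lemma 3.1(b), while the realized profit is always at most $C\mathbf 1_{\{q_i>0\}}$. Hence $\mathbb P(q_i>0)\ge c$ at a best reply. If $m_i>0$, then $\Pi_i'(m_i)\ge0$, and (5) gives the upper bound. ∎

**Proof of Theorem 2.1.** Apply Lemmas 3.2 and 3.3 conditionally on $m_i$. Since $|\xi_iu_i|\le Cm_i$ when $m_i\ge\eta$, summation gives

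$$\mathbb E\|m\|^2\le C_0\,\mathbb E\langle\xi,u\rangle,\qquad\mathbb E\langle\xi,u\rangle\le CN\bar m,\tag{9}$$

with $C_0=C_0(\eta)$. By Lemma 3.1(a), $\langle z,u\rangle=J(u)$. Hence (3) and (A4) imply

$$\langle\xi,u\rangle\ge\tfrac12J(u)+\langle q-q^0,u\rangle.\tag{10}$$

*Lower bound.* By (4), $\langle q-q^0,u\rangle\ge\eta\|q-q^0\|^2-C\sum_im_i$. Since $z-z^0\in2Z$, we have $\|q-q^0\|\ge\operatorname{dist}(\xi,2Z)$. Now (9) and (10) give $R(2)\le C\bar m$.

*Upper bound.* By (4) again, $\langle q-q^0,u\rangle\ge\frac\eta2\|u\|^2-\frac1{2\eta}\|m\|^2$. Thus

$$J(u)+\eta\|u\|^2\le2\langle\xi,u\rangle+\eta^{-1}\|m\|^2 .$$

Let $0<\theta\le1/4$ and $\Delta:=\operatorname{dist}(\xi,\theta Z)$. Then

$$\langle\xi,u\rangle\le\theta J(u)+\Delta\|u\|\le\theta\big(J(u)+\eta\|u\|^2\big)+\frac{\Delta^2}{4\theta\eta}.$$

Together these inequalities give

$$\langle\xi,u\rangle\le\frac{2\theta}\eta\|m\|^2+\frac{\Delta^2}{2\theta\eta}.$$

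Choose $\theta:=\min\{1/4,\eta/(4C_0)\}$ and insert this into (9). The first term is absorbed, which leaves $\mathbb E\|m\|^2\le CNR(\theta)$. The Cauchy–Schwarz inequality finishes the proof. ∎

## 4 Application to networks in the plane

From now on $V=\{1,\dots,n\}^2$. For each integer $L\le n$ we fix a partition of $V$ into rectangles with side lengths in $[L,2L)$, called *$L$-cells*.

### 4.1 Probabilistic tools

Let $\chi$ be a vector of independent uniform signs and $g$ a standard Gaussian vector. Let $\zeta$ have independent centered components bounded by a constant depending only on $\eta$. There is $a_0=a_0(\eta)>0$ such that every even convex function $F$ satisfies

$$\mathbb EF(a_0\chi)\le\mathbb EF(\xi),\qquad\mathbb EF(\zeta)\le\mathbb EF(Cg).\tag{11}$$

These are the usual consequences of symmetrization, Jensen's inequality and the contraction principle [15, Chapter 4]. For the first one, condition on $W$ and note that $f_i\le\int|f_i'|\le\eta^{-1/2}$. Hence $\mathbb E|\xi_i-\xi_i'|\ge2a_0$ for an independent copy $\xi_i'$.

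For a finite set $\Lambda\subset\mathbb Z^2$ put

$$S_\Lambda(x):=\max_{\emptyset\ne A\subseteq\Lambda}\frac{|x(A)|}{|\partial A|},\qquad\bar x_\Lambda:=\frac{x(\Lambda)}{|\Lambda|}.$$

The maximum is attained at a connected set. We quote the following result from [4, Theorem 1.6, Proposition 2.2 and equation (11)], where it is traced back to [14, 19].

**Theorem 4.1** *For a square $\Lambda$ of side $\ell\ge2$, one has $c(\log\ell)^{3/4}\le\mathbb ES_\Lambda(g)\le C(\log\ell)^{3/4}$.*

**Lemma 4.2** *Let $\Lambda$ be an $L$-cell with $L\ge2$, and let $A\subseteq\Lambda$.*

*(a) If $|A|\le|\Lambda|/2$, then $|\partial A|\le17|\partial_\Lambda A|$ and $|A|\le9L|\partial_\Lambda A|$.*

*(b) $|x(A)|\le85\,S_\Lambda(x)\,|\partial_\Lambda A|+|\bar x_\Lambda|\,|A|$ for all $x$.*

*(c) For $\zeta$ as in (11) and $t\ge C(\log L)^{3/4}$, one has $\mathbb P(S_\Lambda(\zeta)\ge t)\le e^{-ct^2}$.*

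**Proof.** (a) If $A$ contains no full row or column of $\Lambda$, counting along rows and columns gives $|\partial A|\le3|\partial_\Lambda A|$. If it contains a full row, say, then at least half of the columns meet both $A$ and $\Lambda\setminus A$. Thus $|\partial_\Lambda A|\ge L/2$, while at most $8L$ edges leave $\Lambda$. This proves the first bound. The isoperimetric inequality $4|A|^{1/2}\le|\partial A|$ gives $|A|\le L|\partial A|/2$, and hence the second.

(b) The quantity $|x(A)-\bar x_\Lambda|A||$ is unchanged when $A$ is replaced by $\Lambda\setminus A$. To bound it we may therefore assume $|A|\le|\Lambda|/2$. Since $|\bar x_\Lambda|\le8S_\Lambda(x)/L$, it is at most $5S_\Lambda(x)|\partial A|$. Apply (a).

(c) The function $S_\Lambda$ is even, convex and $\frac14$-Lipschitz. By (11), Gaussian concentration and Theorem 4.1,

$$\mathbb Ee^{\lambda S_\Lambda(\zeta)}\le\exp\big(C\lambda(\log L)^{3/4}+C\lambda^2\big)\qquad(\lambda\ge0).$$

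Apply Markov's inequality. ∎

### 4.2 Existence of solutions on meshes

Consider a $K$-mesh satisfying (A1)–(A4). For a sufficiently small $c_0=c_0(\eta)>0$, put

$$L:=\min\big\{n,\lfloor e^{c_0K^{4/3}}\rfloor\big\},\qquad\omega:=\begin{cases}L^{-1/2}&\text{if }L<n,\\ n^{-1}&\text{if }L=n.\end{cases}$$

We also use a fixed integer scale $s$, to be chosen below, and assume that $K$ and $n$ are large in terms of $\eta$, $c_0$ and $s$. In the next two lemmas, $C$ depends on neither $c_0$ nor $s$. For arbitrary mixed strategies define

$$\mu:=\max_{s\text{-cells }Q}\frac1{|Q|}\sum_{i\in Q}\mathbb Em_i,\qquad U:=\max_i(\mathbb Eu_i^2)^{1/2}.$$

We first bound $U$ in terms of $\mu$. We then show that in equilibrium $\mu$ is at most a small multiple of $U$.

**Lemma 4.3** *$U\le C(\mu+\omega)$.*

**Proof.** Put $\zeta_j:=\xi_j+b_j(m_j-\mathbb Em_j)$. Given $W$, these variables are independent, centered and bounded. An $s$-cell that meets both a set $A$ and its complement contains an edge of $\partial_VA$. For $K\ge16s^2\eta^{-2}$ it follows that

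$$\sum_{j\in A}b_j\mathbb Em_j\le\frac K4|\partial_VA|+\frac\mu\eta|A|.$$

Suppose $u_i>t\ge0$. Let $A$ be the component of $i$ in the subnetwork induced on $\{u>t\}$. Then $z(A)=\operatorname{cut}(A)$, so $(z-z^0)(A)\ge\frac K2|\partial_VA|$. Summing (3) over $A$ and using (4), we obtain

$$\zeta(A)\ge\frac K4|\partial_VA|+\Big(\eta t-\frac\mu\eta\Big)|A|.\tag{12}$$

By Lemma 4.2(c) and the choice of $c_0$, each $L$-cell $\Lambda$ satisfies

$$85\,S_\Lambda(\zeta)\le K/4\tag{13}$$

except with conditional probability at most $e^{-cK^2}\le L^{-10}$.

*Case $L=n$.* The only $L$-cell is $V$. If (13) holds, then (12) and Lemma 4.2(b) give $u_i\le C(\mu+|\bar\zeta_V|)$. Since $\mathbb E\bar\zeta_V^2\le C/n^2$ and $u_i$ is bounded, $\mathbb E(u_i)_+^2\le C(\mu+\omega)^2$.

*Case $L<n$.* Call an $L$-cell *bad* if (13) fails or $|\bar\zeta_\Lambda|>L^{-1/2}$. Given $W$, cells are bad independently. By Hoeffding's inequality, each is bad with probability at most $2L^{-10}$.

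Take $t:=(\mu/\eta+2L^{-1/2})/\eta$, suppose $u_i>t$, and let $k$ be the number of bad cells meeting $A$. Summing Lemma 4.2(b) over the other cells gives

$$\zeta(A)\le\frac K4|\partial_VA|+L^{-1/2}|A|+CL^2k .$$

By (12), $k\ge1$ and $|A|\le CL^{5/2}k$. Walk around a spanning tree of $A$, starting from $x_0=i$. Since lines have bounded length, we find nodes $x_1,\dots,x_k$ in distinct bad cells with

$$\sum_{l=1}^k\|x_l-x_{l-1}\|_1\le Dk,\qquad D:=CL^{5/2}.$$

The number of sequences satisfying this inequality is at most

$$e^k\Big(\sum_{x\in\mathbb Z^2}e^{-\|x\|_1/D}\Big)^k\le(CL^5)^k.$$

Consequently $\mathbb P(u_i>t)\le\sum_{k\ge1}(CL^{-5})^k\le L^{-1}$, and again $\mathbb E(u_i)_+^2\le C(\mu+\omega)^2$.

For the negative part, use $q_j-q_j^0\le b_ju_j$. It gives (12) for the components of $\{u<-t\}$, with $-\xi$ in place of $\zeta$, and the same argument applies. ∎

**Lemma 4.4** *Every $s$-cell $Q$ satisfies $|Q|^{-1}\sum_{i\in Q}|\mathbb E[\varphi_iu_i]|\le Cs^{-1/4}U$.*

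**Proof.** Let $v_i:=u_i|u_i|$ on $Q$ and $v_i:=0$ elsewhere. Let $\Gamma$ be the sum of $\hat y_eu_i^2$ over the lines $e$ leaving $Q$, where $i$ is the endpoint in $Q$. The definition of a mesh gives $\mathbb E\Gamma\le CKsU^2$.

By Lemma 3.1(a), every line $e=\{i,j\}$ inside $Q$ contributes $\hat y_e|v_i-v_j|$ to $\langle z,v\rangle$. Hence

$$\langle z-z^0,v\rangle\ge\tfrac12J(v)-2\Gamma .$$

The components of $z-z^0$ are bounded by (3). For $K\ge s$ we conclude that $\mathbb EJ(v)\le CKsU^2$. Since $J(v)=\int\operatorname{cut}(\{v>t\})\,dt$, the cut condition implies

$$\sum_{\text{lattice edges }\{i,j\}\subseteq Q}\mathbb E|v_i-v_j|\le CsU^2.\tag{14}$$

Split each row of $Q$ into segments with between $r$ and $2r$ nodes, where $r=\lfloor\sqrt s\rfloor$. Let $I$ be a segment with first node $o$. Bessel's inequality gives $\sum_{i\in I}(\mathbb E[\varphi_iu_o])^2\le CU^2$. Also $(u_i-u_o)^2\le2|v_i-v_o|$. Therefore

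$$\sum_{i\in I}(\mathbb E[\varphi_iu_i])^2\le CU^2+Cr\sum_{\text{lattice edges }\{i,j\}\subseteq I}\mathbb E|v_i-v_j|.$$

There are at most $4s^2/r$ segments. By (14), $\sum_{i\in Q}(\mathbb E[\varphi_iu_i])^2\le Cs^{3/2}U^2$. The Cauchy–Schwarz inequality gives the assertion. ∎

**Proof of Theorem 2.2.** Let $m$ be either a mixed equilibrium or a vector in $[0,\eta)^N$ satisfying (2).

*Step 1: markups are small.* By Lemma 3.3 and (6), $\mathbb Em_i\le C\,\mathbb E[\varphi_iu_i]$. Lemmas 4.3 and 4.4 then give $\mu\le Cs^{-1/4}(\mu+\omega)$. For large $s$ this implies $\mu\le\omega$, and so

$$\mathbb Em_i\le CU\le C\omega\qquad(i\in V).\tag{15}$$

*Step 2: all best replies are small.* Replace the strategy of generator $i$ by any $t\in[0,\hat m_i]$. This raises $\mu$ by at most $1/(\eta s^2)$. By Lemma 4.3 and (6), uniformly in $t$,

$$\mathbb E\rho_i\le C(\omega+s^{-2})=:\varepsilon.$$

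We can make $\varepsilon$ as small as we wish by choosing first $s$ and then $K_0$ large. By Lemma 3.3, all best replies of generator $i$ then lie in $[0,\eta)$.

*Step 3: $\Pi_i$ is strictly concave on $[0,\eta)$.* Condition as in the proof of Lemma 3.2. For $t<\eta$, formula (7) gives $p_i=P(a)$ and $\rho_i=P'(a)$. Thus $(p_i-\gamma_i)\rho_i=H(\xi_i+b_it)$, where the function $H$ does not depend on $t$. It follows that

$$G(t):=\mathbb E[(p_i-\gamma_i)\rho_i]=\mathbb E\int H(x)f_i(x-b_it)\,dx .$$

By Fubini's theorem, $G$ is absolutely continuous. Using $\rho_i^2\le\rho_i$, we have almost everywhere

$$|G'(t)|=b_i\big|\mathbb E[\varphi_i(p_i-\gamma_i)\rho_i]\big|\le C\varepsilon^{1/2}\le\tfrac12 .$$

By (8), $\Pi_i'$ is strictly decreasing on $[0,\eta)$.

Steps 2 and 3 show that each generator has exactly one best reply. Every mixed equilibrium is therefore pure, and (a) follows from Glicksberg's theorem. The same steps show that every $m\in[0,\eta)^N$ satisfying (2) is a solution. Conversely, a solution lies in $[0,\eta)^N$ and satisfies (2), since $\Pi_i'(0)\ge0$ by (8). This proves (b).

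*Step 4: proof of (c).* If $L<n$, use (15). If $L=n$, then (15) gives $m_j\le C/n$. Put $S:=S_V(\xi)$ and consider the dispatch without line limits:

$$q_j^*:=q_j^0+b_j(u^*-m_j),\qquad u^*:=\frac{\xi(V)+\sum_jb_jm_j}{b(V)} .$$

Here $q^*>0$ because $u^*\ge-\sigma$, and $|u^*|\le C(S+1)/n$. The vector $x:=\xi-(q^*-q^0)$ has $x(V)=0$. By Lemma 4.2(a), applied to $A$ or to its complement,

$$|x(A)|\le C(S+1)|\partial_VA|\qquad(A\subseteq V).$$

If $C(S+1)<K/2$, Gale's theorem gives $x\in\frac12Z$. Then $d-q^*=z^0+x\in Z$, and so $q=q^*$. This condition is open in $\xi$, so $\rho_i=b_i/b(V)$ where it holds. For small $c_0$, Lemma 4.2(c) bounds the probability that it fails by $e^{-cK^2}$. Lemma 3.3 now gives $m_i\le C(N^{-1}+e^{-cK^2})$. ∎

### 4.3 Arbitrary networks of given cost

**Proposition 4.5** *Under (A1)–(A3), every network of cost at most $\kappa$, where $\kappa\ge1$, satisfies $R(2)\ge c\big(e^{-C\kappa^{4/3}}+N^{-1}\big)$.*

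**Proof.** By (11), we may replace $\xi$ with $a_0\chi$. Since $z(V)=0$ on $Z$, we have $R(2)\ge a_0^2/N$.

We next transfer the lower bound of Theorem 4.1 to signs. Divide a square $\Lambda$ of side $D=\ell^3$ into $\ell^2$ blocks of side $\ell^2$. By the mean central limit theorem [7], the normalized block sums of $\chi$ can be coupled with independent standard Gaussians, each with expected absolute error at most $C\ell^{-2}$. Restricting the maximum to unions of blocks gives

$$\mathbb ES_\Lambda(\chi)\ge c(\log\ell)^{3/4}-C.$$

Hence there is $D\le e^{C\kappa^{4/3}}$ with $a_0\mathbb ES_\Lambda(\chi)\ge8\kappa+4$. If $n<4D$, the bound $a_0^2/N$ already proves the claim. Assume $n\ge4D$.

Extend $\chi$ to $\mathbb Z^2$ and tile the lattice by squares of side $D$, with an independent uniform shift. In each tile choose a maximizing set $A$ by a translation invariant rule, and form the function

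$$\operatorname{sign}(\chi(A))\,\mathbf 1_A/|\partial A|.$$

Its Euclidean norm and its total variation on the lattice are at most 1. Let $v$ be the sum of these functions over the tiles contained in $V$. There are between $N/(4D^2)$ and $N/D^2$ such tiles, so

$$\|v\|\le\sqrt N/D,\qquad\mathbb E\langle a_0\chi,v\rangle\ge(2\kappa+1)N/D^2 .$$

Each translate of the square is a tile with probability $D^{-2}$. Summing over translates gives $\mathbb E|v_i-v_j|\le D^{-2}$ for lattice neighbors. By the triangle inequality, $\mathbb EJ(v)\le\kappa N/D^2$, whatever the layout of the lines. Finally,

$$\|v\|\operatorname{dist}(a_0\chi,2Z)\ge\langle a_0\chi,v\rangle-2J(v).$$

Taking expectations yields $\mathbb E\operatorname{dist}(a_0\chi,2Z)\ge\sqrt N/D$, and so $R(2)\ge D^{-2}$. ∎

**Proof of Theorem 2.3(a).** The lower bound follows from Theorem 2.1 and Proposition 4.5. The upper bound is Theorem 2.2(c) if $\kappa/2\ge K_0$ and $n\ge K_0$. Otherwise it follows from $\bar m\le1/\eta$ after enlarging $C$. ∎

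**Remark 4.6** If all nodal prices agree almost surely at a solution in Theorem 2.2, then $\rho_i=b_i/b(V)$ and $\bar m\le C/N$. A $K$-mesh has cost at most $CK$, so Theorem 2.1 and Proposition 4.5 rule this out once $N\ge Ce^{CK^{4/3}}$. On such meshes every solution is congested with positive probability, and none is interior in the sense of [10].

### 4.4 Acyclic networks

A line in a tree that serves $k$ nodes must absorb fluctuations of order $\sqrt k$. This leads to a network design problem with square root costs (compare [1]). The next proof also accounts for the safety factor needed against large fluctuations.

**Proposition 4.7** *Under (A1)–(A3), every acyclic network of cost at most $\kappa$, where $\kappa\ge1$, satisfies $R(2)\ge c\,e^{-C\kappa^{2/3}}$.*

**Proof.** Again replace $\xi$ with $a_0\chi$. Put $T:=\kappa^{1/3}$ and $w(k):=\min\{T\sqrt k,k\}$. Call a nonempty set $A$ *weak* if it is connected in the network and $\operatorname{cut}(A)\le a_0w(|A|)/8$. Let $\nu$ be the largest number of pairwise disjoint weak sets.

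The standard lower bound for binomial tails gives $\mathbb P\big(|\chi(A)|\ge w(|A|)/2\big)\ge e^{-CT^2}$. For a weak set, this event implies $a_0|\chi(A)|-2\operatorname{cut}(A)\ge a_0|A|^{1/2}/4$. The coordinates in $A$ then contribute at least $a_0^2/16$ to $\operatorname{dist}^2(a_0\chi,2Z)$. Thus

$$R(2)\ge c\,e^{-CT^2}\nu/N.\tag{16}$$

It remains to bound $\nu$ from below.

*Step 1: a small set meets all weak sets.* Root each tree. Repeatedly choose, among the weak sets containing no marked node, one whose top node is deepest, and mark that node. The chosen sets are disjoint, because a later set meeting an earlier one would contain its top node. Hence at most $\nu$ nodes are marked.

Adding the lowest common ancestors of marked nodes gives a set $M$ with $|M|\le2\nu$. Each component of the network with $M$ removed is joined to $M$ by at most two lines. It is joined by at least one, since every whole tree is weak.

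*Step 2: lower bounds on capacities.* For each component joined by two lines, consider the path through it between the two nodes of $M$, and delete a line of least capacity on this path. Also delete all lines inside $M$. The result is a spanning forest $F$ in which every tree contains exactly one node of $M$, taken as its root.

For $e\in F$, let $A_e$ be the set that $e$ separates from the root, and put $k_e:=|A_e|$. This set is connected and avoids $M$, so it is not weak. The only original lines leaving it are $e$ and possibly one deleted line. The latter occurs only if $e$ lies on the corresponding path, in which case the deleted line has capacity at most $\hat y_e$. Therefore

$$\hat y_e\ge a_0w(k_e)/16\qquad(e\in F).\tag{17}$$

*Step 3: every scale contributes to the cost.* We claim that for a small absolute constant $c_1>0$,

$$\sum_{e\in F}|e|\min\{r,k_e/r\}\ge c_1N\qquad\text{whenever }r\ge1\text{ and }r^2|M|\le c_1N.\tag{18}$$

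The roots and the lines with $k_e\ge r^2$ form $|M|$ trees, of total length $\lambda$, say. If $r\lambda\ge c_1N$, then (18) holds. Otherwise, walking around these trees shows that their nodes are covered by at most $|M|+2\lambda/r$ balls of radius $r$. Hence at most $C(r^2|M|+r\lambda)\le N/2$ nodes lie within distance $r$ of them.

Each remaining node reaches these trees by a path in $F$ of length greater than $r$, consisting of lines with $k_e<r^2$. A line $e$ lies on at most $k_e$ such paths. Hence $\sum_{k_e<r^2}k_e|e|\ge rN/2$, which proves (18).

Let $h\ge0$ be the least integer with $(2^hT)^2|M|>c_1N$. Sum (18) over $r=2^jT$ for $0\le j<h$. Since

$$\sum_{j\ge0}\min\{2^jT,\,k/(2^jT)\}\le Cw(k)/T,$$

inequality (17) gives $h\le C\kappa/T=C\kappa^{2/3}$. Consequently $\nu/N\ge cT^{-2}4^{-h}\ge c\,e^{-C\kappa^{2/3}}$, and (16) completes the proof. ∎

**Proof of Theorem 2.3(b).** The lower bound follows from Theorem 2.1 and Propositions 4.5 and 4.7.

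For the upper bound, put $L:=\min\{n,\lfloor e^{c_2\kappa^{2/3}}\rfloor\}$ and $T:=C_2\sqrt{\log L}$. We choose $C_2$ large and then $c_2$ small. If $L=1$, the network without lines suffices, so let $L\ge2$.

Subdivide each $L$-cell recursively down to single nodes, bisecting every side longer than 1 as evenly as possible. Call the lower left node of a rectangle its *hub*. Join the hub of each rectangle $Q$ to the hub of its parent, unless they coincide, by a line of capacity $T|Q|^{1/2}$. This gives a tree on each $L$-cell, in which the line belonging to $Q$ separates $Q$ from the rest. That line has length at most $C|Q|^{1/2}$, and there are at most $C\log L$ generations. The cost is therefore at most $CT\log L\le\kappa$.

On an $L$-cell $\Lambda$, the vector $\xi-\bar\xi_\Lambda\mathbf 1$ can be routed with the capacities multiplied by $\theta$ provided that

$$\big|\xi(Q)-|Q|\bar\xi_\Lambda\big|\le\theta T|Q|^{1/2}$$

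for each of its fewer than $4L^2$ lines. For large $C_2$, Hoeffding's inequality [8] shows that this fails with probability at most $CL^{-2}$. The expected contribution of the cell to $\operatorname{dist}^2(\xi,\theta Z)$ is thus at most

$$|\Lambda|\,\mathbb E\bar\xi_\Lambda^2+C|\Lambda|L^{-2}\le C.$$

Hence $R(\theta)\le CL^{-2}$, and Theorem 2.1 gives $\bar m\le C/L\le C\big(e^{-c\kappa^{2/3}}+N^{-1/2}\big)$. ∎
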